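\documentclass{elsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\step}[1]{\vskip5pt\noindent{\bf #1}~}

\begin{document}
\begin{frontmatter}

\title{Testing additivity under random censorship with rough components or a rough design: null law and minimax power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test whether a regression function of $d\geq2$ covariates is additive when the response is right censored. Debbarh and Viallon stated a normal limit for a kernel statistic when the regression function and the design density are both differentiable. We construct a studentized modification of their statistic, and give a necessary and sufficient condition on its tuning parameters for uniform convergence to $\mathcal N(0,1)$ under the null hypothesis. This condition involves only the sum of the smoothness $\beta$ of the additive components and the smoothness $\gamma$ of the design density, and either may be zero. Against interactions of any H\"older smoothness $s>0$, the test attains the minimax rate $n^{-2s/(4s+d)}$ as soon as $\beta+\gamma>2s/(4s+d)$. For $\gamma=0$ no test can lower this threshold: the minimax exponent is $\min\{\beta,2s/(4s+d)\}$.
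\end{abstract}

\begin{keyword}
censored regression; additive model; asymptotic normality; minimax testing; rough design.
\end{keyword}
\end{frontmatter}

\section{Introduction and motivations}

An additive regression function can be estimated at a one-dimensional rate whatever the number of covariates (\citet{Stone}), so it is useful to know whether the data support additivity. For complete data, tests were proposed by \citet{GL}, \citet{STY} and \citet{FJ}, among others. \citet{ADS} found the minimax rates of this problem in the Gaussian white noise model. \citet{CD} obtained sharp results for hypotheses defined by a quadratic functional, in regression with a known uniform design and a known variance. In these last two settings, interactions can be separated from main effects by a known orthogonal projection. This is no longer possible when the design is unknown.

For censored responses, \citet{LP} studied kernel tests of a parametric model. Additivity was considered by \citet{DV}, whose work is the closest to ours. They smooth the residuals of a marginal integration estimator with a bandwidth $\ell_n$. Their Theorem 2.1 states that the integrated square of the result, once centered and scaled by unknown constants, is asymptotically normal under the null hypothesis. The regression function must have $k\geq1$ derivatives, the design density more than $kd$, and
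\begin{equation}\label{DVH}
n(\log n/n)^{k/(2k+1)}\ell_n^{d/2}\to0,\qquad n\ell_n^d\to\infty .
\end{equation}
As printed, these two requirements are incompatible, since the first quantity exceeds $(n\ell_n^d)^{1/2}$. If the exponent is read as $2k/(2k+1)$, they confine $\ell_n^d$ between $n^{-1}$ and $n^{-2/(2k+1)}$. Power is not studied there.

Here we modify the statistic and obtain a pivotal limit, uniformly over the null hypothesis. It holds for essentially all bandwidths with $\ell_n\to0$ and $n^2\ell_n^d\to\infty$, and either the additive components or the design density may be merely measurable. We then show that the test is minimax rate-optimal. Finally, we determine how smooth the components must be for any test to reach the classical rate when the design density is only bounded above and below. We know of no earlier version of these results, even for complete data.

We now fix the notation. Let $(Y,C,\X)$, $(Y_i,C_i,\X_i)$, $i\geq1$, be i.i.d., with a real response $Y$, a real censoring variable $C$, and a covariate $\X$ having a density $f$ on $\mathcal C=[0,1]^d$, $d\geq2$. We observe $\X_i$, $Z_i=\min\{Y_i,C_i\}$ and $\delta_i=\ind_{\{Y_i\leq C_i\}}$ for $i\leq n$. For a given nonconstant measurable function $\psi$, put $m(\x)=E(\psi(Y)\mid\X=\x)$. The null hypothesis is
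\[
H_0:\quad m\in\mathcal M_{add}:=\Big\{\x\mapsto\sum_{l=1}^da_l(x_l):\ a_l\in L_2[0,1]\Big\}.
\]
Let $G(t)=P(C>t)$ and $N_n(t)=\#\{j\leq n:Z_j\geq t\}$. The Kaplan--Meier estimator of $G$ and the synthetic responses of \citet{KSV} are
\[
G_n(t)=\prod_{i:\,Z_i\leq t,\ \delta_i=0}\Big(1-\frac1{N_n(Z_i)}\Big),\qquad
\hat Y_i=\frac{\delta_i\psi(Z_i)}{G_n(Z_i)},\qquad Y_i^\star=\frac{\delta_i\psi(Z_i)}{G(Z_i)},
\]
with $0/0=0$.

The statistic depends on a kernel $L$, a bandwidth $\ell=\ell_n$ and two integers $J=J_n$ and $\nu=\nu_n$. Cut $\mathcal C$ into $J^d$ cubic cells of side $1/J$, and let $\bar\x$ be the center of the cell containing $\x$. Let $\mathcal M_J$ be the space of additive functions that are constant on each cell; its dimension is at most $dJ$. Split $\{1,\dots,n\}$ into $\nu$ blocks $\mathcal I_1,\dots,\mathcal I_\nu$ whose sizes differ by at most one. Within each block separately, fit an element of $\mathcal M_J$ to the $\hat Y_i$ by least squares, and call the residuals $\hat e_i$. Then set
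\[
T_n=\sum_{p\neq q}\int_{\mathbb R^d}\hat R_p(\x)\hat R_q(\x)\,d\x,\qquad
\hat R_p(\x)=\frac1{n\ell^d}\sum_{i\in\mathcal I_p}L\Big(\frac{\x-\bar\X_i}{\ell}\Big)\hat e_i .
\]
Put $\mathcal L({\bf u})=\int L({\bf t})L({\bf t}+{\bf u})d{\bf t}$. Let $A_{ij}=\mathcal L((\bar\X_i-\bar\X_j)/\ell)$ if $i$ and $j$ lie in different blocks, and $A_{ij}=0$ otherwise, so that $n^2\ell^dT_n=\hat e^\top A\hat e$. Our test statistic is
\begin{equation}\label{Sn}
S_n=\frac{n\ell^{d/2}T_n}{\hat V_n^{1/2}},\qquad
\hat V_n=\frac2{n^2\ell^d}\Big|\sum_{i,j}A_{ij}^2\,\hat Y_i\hat e_i\,\hat Y_j\hat e_j\Big| ,
\end{equation}
where $x/0=\pm\infty$ according to the sign of $x\neq0$.

Like the statistic of \citet{DV}, $T_n$ is of the type introduced by \citet{HM}. It differs from theirs in three ways. No density is estimated, and the additive fit may have almost $n$ parameters. Products within a block are removed, so that this overfitting causes no bias. The covariates enter only through their cells, so that the remaining bias is a product of two approximation errors. The use of sample splitting and undersmoothing to obtain such products is known in functional estimation (\citet{NR}). The variance proxy $\hat Y_i\hat e_i$ is similar to that of \citet{KSS}.

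\section{Hypotheses and Results}

Fix $\beta,\gamma\in[0,1]$, $s>0$ and a constant $M$, which is taken larger than a threshold depending only on $\psi$. Let $\mathcal P$ be the set of laws of $(Y,C,\X)$ satisfying the following conditions.
\begin{align*}
(C.1):\ & C\text{ is independent of }(\X,Y),\text{ and }G\text{ is continuous}.\\
(C.2):\ & \text{For some }\tau\in\mathbb R,\ G(\tau)\geq1/M\text{ and }|\psi(Y)|\leq M\ind_{\{Y\leq\tau\}}\text{ a.s.}\\
(C.3):\ & E(Y_1^\star-m(\X_1))^2\geq1/M.\\
(F.1):\ & 1/M\leq f\leq M\text{ on }\mathcal C.\\
(F.2):\ & |f(\x)-f(\x')|\leq M\|\x-\x'\|^\gamma\text{ on }\mathcal C.
\end{align*}
Let $\mathcal A_\beta$ be the set of additive functions $\sum_la_l(x_l)$ such that
\begin{equation}\label{nik}
\int_0^{1-h}\big(a_l(x+h)-a_l(x)\big)^2dx\leq(4Mh^\beta)^2,\qquad 0<h<1,\quad l=1,\dots,d.
\end{equation}
Let $\mathcal H_s$ be the H\"older ball of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, those of the highest order being H\"older with exponent $s+1-\lceil s\rceil$ and constant $M$. We write $\|\cdot\|_2$ and $\dist$ for the norm and the distance in $L_2(\mathcal C,d\x)$. The null and alternative classes are
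\begin{align*}
\mathcal P_0&=\{P\in\mathcal P:\ m\in\mathcal A_\beta\},\\
\mathcal P_1(\rho)&=\{P\in\mathcal P:\ m\in\mathcal A_\beta+\mathcal H_s,\ \dist(m,\mathcal M_{add})\geq\rho\}.
\end{align*}

\begin{remark}
Condition $(F.2)$ is no restriction when $\gamma=0$, and neither is (\ref{nik}) when $\beta=0$. Components of total variation at most $4M$ satisfy (\ref{nik}) with $\beta=1/2$. \citet{DV} allow $\X$ to leave the box on which the test is performed. Their setting reduces to ours, with $\beta=\gamma=1$, by discarding the observations outside that box and rescaling. Their tail assumptions give $(C.2)$, with $\tau$ either the point beyond which $\psi$ vanishes or the upper endpoint of $Y$. Condition $(C.3)$ corresponds to the positivity of their limiting variance.
\end{remark}

The conditions on the kernel and on the tuning parameters are as follows.
\begin{align*}
(K.1):\ & L\text{ is bounded, has compact support and integrates to }1.\\
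(K.2):\ & \text{The moments of }L\text{ of orders }1,\dots,\lceil s\rceil-1\text{ vanish}.\\
(H.1):\ & \nu\geq2\text{ and }\nu J\log n=o(n).\\
(H.2):\ & \ell\to0,\quad n^2\ell^d\to\infty\quad\text{and}\quad J\ell\geq1.\\
(H.3):\ & n\ell^{d/2}J^{-2(\beta+\gamma)}\to0.
\end{align*}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th1}
Assume $(K.1)$ and $(H.1$-$2)$. Then
\[
\sup_{P\in\mathcal P_0}\ \sup_{t\in\mathbb R}\big|P(S_n\leq t)-\Phi(t)\big|\to0,\quad\text{as }n\to\infty,
\]
if and only if $(H.3)$ holds.
\end{theorem}

\begin{remark}
A choice that does not depend on $\beta$ or $\gamma$ is
\begin{equation}\label{default}
J=\lceil n/\log^3n\rceil,\qquad 2\leq\nu\leq\log n .
\end{equation}
With it, $(H.3)$ holds for every $\ell\to0$ as soon as $\beta+\gamma>1/2$. This covers Lipschitz components with any design satisfying $(F.1)$, as well as bounded measurable components with a Lipschitz design. The requirement $J\ell\geq1$ follows from $n^2\ell^d\to\infty$ if $d\geq3$, and from $n\ell\geq\log^3n$ if $d=2$. When $n^2\ell^d$ stays bounded, $A$ has only $O_p(1)$ nonzero entries.
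\end{remark}

We next turn to the power. Put $\kappa_s=2s/(4s+d)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, $0<\alpha<1$.

\begin{theorem}\label{th2}
Assume $(K.1$-$2)$ and (\ref{default}). Let $0<\kappa\leq\kappa_s$ with $\kappa<\beta+\gamma$, and take $\ell=n^{-(2-4\kappa)/d}$. If $n^\kappa\rho_n\to\infty$, then
\[
\sup_{P\in\mathcal P_0}|P(S_n>z_\alpha)-\alpha|\to0\qquad\text{and}\qquad
\sup_{P\in\mathcal P_1(\rho_n)}P(S_n\leq z_\alpha)\to0 .
\]
\end{theorem}

\begin{theorem}\label{th3}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\rho_n=o(n^{-\kappa_s})$;
\item[(ii)] $\gamma=0$, $\beta<1/2$ and $\rho_n=n^{-\beta-\eta}$ for some $\eta>0$.
\end{itemize}
Then, the infimum being over all tests $\phi_n$ based on $n$ observations,
\[
\inf_{\phi_n}\Big\{\sup_{\mathcal P_0}E\phi_n+\sup_{\mathcal P_1(\rho_n)}E(1-\phi_n)\Big\}\to1 .
\]
\end{theorem}

Hence, if $\beta+\gamma>\kappa_s$, the minimax separation rate is exactly $n^{-\kappa_s}$, and $S_n$ attains it with $\ell=n^{-2/(4s+d)}$. Since $\min\{s,1\}>\kappa_s$, this applies to the usual model $m\in\mathcal H_s$ for every $s>0$ and $d\geq2$, with no smoothness of the design or of the conditional variance. If $\gamma=0$, the minimax exponent is $\min\{\beta,\kappa_s\}$ for every $\beta$.

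\begin{remark}
When $\gamma>0$ and $\beta+\gamma\leq\kappa_s$, we do not claim that the rate in Theorem \ref{th2} is optimal. Part (ii) of Theorem \ref{th3} concerns smoothness in the mean square sense (\ref{nik}), as its proof uses step functions. Its case $\beta=0$ is an impossibility result in the spirit of \citet{SP}. Adaptation to $s$ is not considered.
\end{remark}

Finally, the censoring may depend on the covariates, provided its law can be estimated.

\begin{corollary}\label{cor}
Instead of $(C.1)$, let $C$ and $Y$ be independent given $\X$, with a continuous conditional survival function $G(\cdot|\X)$ of $C$, which replaces $G$ in $(C.2)$ and in $Y_i^\star$. Let $\tilde G_n\geq1/M$ be computed from an independent sample, and use $\hat Y_i=\delta_i\psi(Z_i)/\tilde G_n(Z_i|\X_i)$. Then the sufficiency part of Theorem \ref{th1}, and Theorem \ref{th2}, hold over any set of such laws on which, uniformly,
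\[
n\ell^{d/2}\,E\big[\{\tilde G_n(Y|\X)-G(Y|\X)\}^2\ind_{\{Y\leq\tau\}}\bigm|\tilde G_n\big]=o_p(1).
\]
\end{corollary}
This condition holds for every $\ell\to0$ if $\tilde G_n$ is root-$n$ consistent in this norm.

\section{Proof of Theorem \ref{th1}}

We work along an arbitrary sequence of laws in $\mathcal P$, which yields the uniformity. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend neither on $n$ nor on the law. Put $\lambda=n\ell^{d/2}$, so that $\lambda\to\infty$ and $\lambda=o(n)$.

For a function $h$ on $\mathcal C$, let $\bar h(\x)=E(h(\X)\mid\bar\X=\bar\x)$. Let $\Pi$ be the orthogonal projection onto $\mathcal M_J$ in $L_2(f)$. Define
\begin{gather*}
b=\bar m-\Pi\bar m,\qquad b_n^2=Eb^2(\X),\qquad r_i=\hat Y_i-Y_i^\star,\\
\epsilon_i=Y_i^\star-\bar m(\X_i),\qquad\sigma_i^2=E(\epsilon_i^2\mid\bar\X_i).
\end{gather*}
By $(C.1$-$2)$, $E(Y_i^\star|\X_i)=m(\X_i)$ and $|Y_i^\star|\leq M^2$. Thus, given $\mathcal X=(\bar\X_i)_{i\leq n}$, the $\epsilon_i$ are independent, centered and bounded. We also write $b$ for the vector $(b(\X_i))_{i\leq n}$, and set
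\[
\mu_n=E(b^\top Ab),\qquad V_n=2\lambda^{-2}E\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2 .
\]
Let $\HH_p$ be the least squares projection matrix of block $p$, let $\HH$ be the block diagonal matrix formed by the $\HH_p$, and put $Q=I-\HH$ and $B=QAQ$. These matrices and the vector $b$ are functions of $\mathcal X$. The diagonal blocks of $B$ vanish, because those of $A$ do. Moreover,
\begin{equation}\label{res}
\hat e=Q(\epsilon+b+r),\qquad S_n=\hat e^\top A\hat e/(\lambda\hat V_n^{1/2}).
\end{equation}
Let $\|\cdot\|$ and $\|\cdot\|_F$ be the Euclidean and Frobenius norms. Put $D_i=\sum_j|A_{ij}|$, $D_*=\max_iD_i$ and $\|v\|_D^2=\sum_iD_iv_i^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_{i,j}|A_{ij}v_iw_j|\leq\|v\|_D\|w\|_D,\qquad\|Av\|^2\leq D_*\|v\|_D^2\leq D_*^2\|v\|^2 .
\end{equation}
We will use five lemmas.

\begin{lemma}\label{l1}
We have $\sup|b|\lesssim1$. If $a\in\mathcal A_\beta$, then $\dist(\bar a,\mathcal M_J)\lesssim J^{-\beta-\gamma}$.
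\end{lemma}
{\em Proof.} By centering all its components but the first, any additive function can be written as
\begin{equation}\label{anova}
a=\sum_la_l\qquad\text{with}\qquad\sum_l\|a_l\|_2^2=\|a\|_2^2\leq M\,Ea^2(\X).
\end{equation}
Apply this to $a=\Pi\bar m$. The normal equations say that $a_l(X_l)$ is the conditional mean of $\bar m(\X)-\sum_{k\neq l}a_k(X_k)$ given the $l$-th coordinate of $\bar\X$. The conditional density of $X_k$ is at most $M^2$. Hence $|a_l|\leq M+M^2\sum_k\|a_k\|_2\lesssim1$, which gives the first claim.

For the second, let $a_J\in\mathcal M_J$ be the function obtained by averaging $a$ over each cell with respect to Lebesgue measure. On a cell $c$ with center $\bar\x$,
\[
\bar a-a_J=\int_c(a-a_J)(f-f(\bar\x))\Big/\int_cf .
\]
So $\|\bar a-a_J\|_2\lesssim J^{-\gamma}\|a-a_J\|_2$ by $(F.1$-$2)$. Writing each variance within a cell as half a mean squared difference, we get
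\[
\|a-a_J\|_2^2\leq\sum_lJ\int_0^{1/J}\!\!\int_0^{1-h}(a_l(x+h)-a_l(x))^2dx\,dh\lesssim J^{-2\beta}.\qquad\Box
\]

\begin{lemma}\label{l2}
(i) $E\|A\|_F^2\lesssim\lambda^2$ and $D_*=o_p(\lambda)$.

(ii) If each $v_i$ depends only on the variables of the block containing $i$, then $E\|v\|_D^2\lesssim n\ell^dE\|v\|^2$. In particular, $|\mu_n|\leq E\|b\|_D^2\lesssim\lambda^2b_n^2$.

(iii) If $v_i=v(Y_i,C_i,\X_i)$ and $w_i=w(Y_i,C_i,\X_i)$ with $|v|,|w|\lesssim1$, then
\[
{\rm Var}\sum_{i,j}A_{ij}^kv_iw_j\leq o(\lambda^3)\,(Ev_1^2+Ew_1^2),\qquad k=1,2.
\]
\end{lemma}
{\em Proof.} The function $\mathcal L$ is bounded and compactly supported, and $J\ell\geq1$. So $P\{\mathcal L((\bar\X-\x)/\ell)\neq0\}\lesssim\ell^d$ uniformly in $\x$. This gives the bound on $E\|A\|_F^2$. It also shows that the conditional mean of $D_i$ given the block of $i$ is $O(n\ell^d)=o(\lambda)$, whence (ii). Under this conditioning $D_i$ is a sum of independent bounded variables, with fourth central moment $O(n\ell^d+n^2\ell^{2d})$. The sum of these moments over $i$ is $O(\lambda^2+\lambda^4/n)=o(\lambda^4)$, and Markov's inequality completes (i).

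In (iii), the covariances between terms with the same two indices sum to $O(n^2\ell^d)(Ev_1^2+Ew_1^2)$. Two terms sharing exactly one index $i$ are independent given $(Y_i,C_i,\X_i)$, with conditional means $O(\ell^d)(|v_i|+|w_i|)$. Such pairs contribute $O(n^3\ell^{2d})(Ev_1^2+Ew_1^2)$. Finally, $n^2\ell^d+n^3\ell^{2d}=\lambda^2+\lambda^4/n=o(\lambda^3)$. $\Box$

\begin{lemma}\label{l3}
$\|B-A\|_F=o_p(\lambda)$, $\|\HH\epsilon\|_D=o_p(\lambda)$ and $\|\HH b\|_D=o_p(\lambda b_n)$.
\end{lemma}
{\em Proof.} Let $(\phi_k)$ be an orthonormal basis of $\mathcal M_J$ in $L_2(f)$. By (\ref{anova}), $\sup a^2\leq dMJ\,Ea^2(\X)$ on $\mathcal M_J$, so that $\sum_k\phi_k^2\leq dMJ$. We use the matrix Chernoff bound (\citet{Tropp}, Theorem 1.1): if $N$ independent positive semidefinite matrices of order $k_0$ have mean $I$ and norm at most $R$, then their sum has an eigenvalue below $N/2$ with probability at most $k_0e^{-N/(8R)}$.

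Let $n_p=\#\mathcal I_p$, and let $\mathcal E_p$ be the event that the matrix $(\sum_{i\in\mathcal I_p}\phi_k(\X_i)\phi_{k'}(\X_i))_{k,k'}$ has no eigenvalue below $n_p/2$. By this bound and $(H.1)$, $P(\bigcap_p\mathcal E_p)\to1$. For any bounded function $h$, identified with the vector $(h(\X_i))_{i\in\mathcal I_p}$,
\begin{align}
E\big(\ind_{\mathcal E_p}\|\HH_ph\|^2\big)&\leq\frac2{n_p}\sum_kE\Big(\sum_{i\in\mathcal I_p}\phi_k(\X_i)h(\X_i)\Big)^2\nonumber\\
&\leq2n_pE(\Pi h)^2(\X)+2dMJ\,Eh^2(\X).\label{proj}
\end{align}
For $h=b$ we have $\Pi h=0$. Lemma \ref{l2}(ii), applied to the vector with blocks $\ind_{\mathcal E_p}\HH_pb$, gives $\|\HH b\|_D^2=O_p(n\ell^d\nu Jb_n^2)=o_p(\lambda^2b_n^2)$. Likewise $E\|\HH\epsilon\|^2\lesssim E\,{\rm tr}\,\HH\leq d\nu J$, so $\|\HH\epsilon\|_D=o_p(\lambda)$.

Now fix $j\notin\mathcal I_p$, condition on $\X_j$ and take $h(\x)=\mathcal L((\bar\x-\bar\X_j)/\ell)$. This function is bounded and vanishes outside a cube of side $O(\ell)$, so $Eh^2(\X)\lesssim\ell^d$. For $a\in\mathcal M_J$ written as in (\ref{anova}),
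\[
|E\,a(\X)h(\X)|\lesssim\ell^{d-1/2}\sum_l\|a_l\|_2\lesssim\ell^{d-1/2}(Ea^2(\X))^{1/2}.
\]
Hence $E(\Pi h)^2(\X)\lesssim\ell^{2d-1}$. Summing (\ref{proj}) over $p$ and $j$, and using $d\geq2$, we get
\[
\|\HH A\|_F^2=O_p\big(\lambda^2(\ell^{d-1}+\nu J/n)\big)=o_p(\lambda^2).
\]
It remains to note that $A-B=\HH A+QA\HH$. $\Box$

\begin{lemma}\label{l4}
$\max_i|\hat Y_i|=O_p(1)$, $\|r\|=O_p(1)$ and $r^\top A\epsilon=o_p(\lambda)$.
\end{lemma}
{\em Proof.} Put $\Lambda=-\log G$, so that $\Lambda(\tau)\leq\log M$, and $Z_*=\max_iZ_i$. Given $\mathcal Y=(\X_i,Y_i)_{i\leq n}$, the $C_i$ form an i.i.d.\ sample censored at fixed times. Two classical facts then hold conditionally on $\mathcal Y$ (\citet{FH}, Section 3.2). First, the Nelson--Aalen estimator $\Lambda_n(\tau)=\sum_{Z_j\leq\tau}(1-\delta_j)/N_n(Z_j)$ has mean at most $\Lambda(\tau)$. Second, $U(t)=G_n(t\wedge Z_*)/G(t\wedge Z_*)-1$, $t\leq\tau$, is a martingale with $U(-\infty)=0$ and predictable variation
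\[
\int_{-\infty}^t\frac{G_n^2(u-)}{G^2(u)}\,\frac{\ind_{\{N_n(u)>0\}}}{N_n(u)}\,d\Lambda(u).
\]
Let $N_Y(u)=\#\{j\leq n:Y_j\geq u\}$. Given $\mathcal Y$, $N_n(u)$ is binomial with parameters $N_Y(u)$ and $G(u)$. The conditional mean of $\ind_{\{N_n(u)>0\}}/N_n(u)$ is thus at most $2/\{(1+N_Y(u))G(u)\}$, and
\begin{equation}\label{inc}
E\big((U(t)-U(t'))^2\mid\mathcal Y\big)\lesssim\int_{t'}^t\frac{d\Lambda(u)}{1+N_Y(u)},\qquad-\infty\leq t'\leq t\leq\tau .
\end{equation}

Only the indices with $\delta_i=1$ and $Y_i\leq\tau$ contribute to $\hat Y$ and $r$. For such an index, each censored $Z_j\leq Y_i$ has $N_n(Z_j)\geq2$. So $1/G_n(Y_i)\leq\exp(2\Lambda_n(\tau))$, which proves the first claim. Next, $r_i=-\hat Y_iU(Y_i)$ when $Y_i\leq\tau$, and by (\ref{inc})
\[
E\Big(\sum_{Y_i\leq\tau}U^2(Y_i)\Bigm|\mathcal Y\Big)\lesssim\int_{-\infty}^\tau\frac{N_Y}{1+N_Y}\,d\Lambda\lesssim1 .
\]
This proves the second claim.

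For the third, fix $\eta\in(0,1)$. Choose $t^*$ with $P(Y>t^*)\leq\eta\leq P(Y\geq t^*)$, and put $\tau'=t^*\wedge\tau$. Since $E((A\epsilon)_i^2\mid\X_i,Y_i)\lesssim n\ell^d$,
\begin{equation}\label{tail}
E\|A\epsilon\|^2\lesssim\lambda^2,\qquad E\sum_{Y_i>t^*}(A\epsilon)_i^2\lesssim\eta\lambda^2 .
\end{equation}
Take $q=\lceil\eta^{-2}\rceil$ and $-\infty=t_0\leq\dots\leq t_q=\tau'$ with equal increments of $\Lambda$. Put
\[
v^{(k)}_i=Y_i^\star\ind_{\{t_{k-1}<Y_i\leq t_k\}},\qquad r'=-\sum_{k=1}^qU(t_{k-1})v^{(k)} .
\]
The $\mathcal Y$-measurable event $\{N_Y(\tau')\geq\eta n/2\}$ has probability tending to one. On it, (\ref{inc}) shows that
\[
\Xi^2:=\sum_{k=1}^q\ \sum_{t_{k-1}<Y_i\leq t_k}(U(Y_i)-U(t_{k-1}))^2
\]
satisfies $E(\Xi^2|\mathcal Y)\lesssim1/(q\eta)\leq\eta$. By Doob's inequality, $U_*:=\sup_{t\leq\tau'}|U(t)|=O_p(n^{-1/2})$ for fixed $\eta$. Writing $r_i=-Y_i^\star U(Y_i)-r_iU(Y_i)$ for $Y_i\leq\tau'$, we obtain
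\[
|r^\top A\epsilon|\leq\|r\|\Big(\sum_{Y_i>t^*}(A\epsilon)_i^2\Big)^{1/2}+M^2\,\Xi\,\|A\epsilon\|+U_*\|r\|\,\|A\epsilon\|+|r'^\top A\epsilon| .
\]
By (\ref{tail}), the first two terms are $\sqrt\eta\,\lambda\,O_p(1)$, with stochastic bounds that do not depend on $\eta$. The third is $o_p(\lambda)$. Each $v^{(k)\top}A\epsilon$ is centered, as $A$ has zero diagonal, and is $o_p(\lambda^{3/2})$ by Lemma \ref{l2}(iii). So the fourth term is $o_p(n^{-1/2}\lambda^{3/2})=o_p(\lambda)$. Let $n\to\infty$ and then $\eta\to0$. $\Box$

\begin{lemma}\label{l5}
Let $\Delta_0$ be a continuous function on $\mathbb R^d$, depending on $n$, which is orthogonal to $\mathcal M_{add}$ in $L_2(\mathcal C,d\x)$. Put $\rho=\|\Delta_0\|_2>0$ and $\Delta_\ell(\x)=\int L({\bf t})\Delta_0(\bar\x+\ell{\bf t})d{\bf t}$. Suppose that
\begin{equation}\label{sig}
\dist(\bar m-\Delta_0,\mathcal M_J)+\|\Delta_\ell-\Delta_0\|_2=o(\rho),\qquad\int_{\mathcal C+\ell\,{\rm supp}L}\Delta_0^2\lesssim\rho^2 .
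\end{equation}
Then $b_n\gtrsim\rho$ and $\mu_n\gtrsim\lambda^2b_n^2$ for large $n$.
\end{lemma}
{\em Proof.} By (\ref{sig}), $b=\Delta_\ell+a+e$ with $a\in\mathcal M_J$ and $\|e\|_2=o(\rho)$. As $\|\Delta_0+a\|_2\geq\rho$, we get $b_n\gtrsim\rho$. Let $w({\bf u})=\ell^{-d}E\{L(({\bf u}-\bar\X)/\ell)b(\X)\}$, which vanishes outside $\mathcal C+\ell\,{\rm supp}L$. Then $EA_{ij}b(\X_i)b(\X_j)=\ell^d\int w^2$ for $i,j$ in different blocks, so $\mu_n\asymp\lambda^2\int w^2$. Since $b$ is orthogonal to $a$ in $L_2(f)$,
\[
\int\Delta_0w=E\,b(\X)\Delta_\ell(\X)=b_n^2+o(\rho b_n)\geq b_n^2/2 .
\]
The Cauchy--Schwarz inequality now gives $\int w^2\gtrsim b_n^4/\rho^2\gtrsim b_n^2$. $\Box$

\vskip5pt
The theorem will follow from the three statements below, none of which assumes $H_0$:
\begin{align}
&\hat e^\top A\hat e=\epsilon^\top A\epsilon+\mu_n+o_p(\lambda+\lambda^2b_n^2),\label{a}\\
&V_n\asymp1\quad\text{and}\quad\epsilon^\top A\epsilon/(\lambda V_n^{1/2})\to\mathcal N(0,1)\text{ in law},\label{b}\\
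&\hat V_n=V_n+o_p(1)+O_p(b_n).\label{c}
\end{align}

\step{Proof of (\ref{a}):} By (\ref{res}),
\[
\hat e^\top A\hat e=\epsilon^\top B\epsilon+2r^\top B\epsilon+r^\top Br+2(\epsilon+r)^\top Bb+b^\top Bb .
\]
The matrix $B-A$ has zero diagonal. So, given $\mathcal X$, both $\epsilon^\top(B-A)\epsilon$ and $\|(B-A)\epsilon\|$ have second moment $O(\|B-A\|_F^2)$, and they are $o_p(\lambda)$ by Lemma \ref{l3}. With Lemma \ref{l4}, this gives $\epsilon^\top B\epsilon=\epsilon^\top A\epsilon+o_p(\lambda)$ and $r^\top B\epsilon=o_p(\lambda)$. Also $|r^\top Br|\leq D_*\|r\|^2=o_p(\lambda)$.

By (\ref{cs}) and Lemmas \ref{l2} and \ref{l3}, $\|Bb\|^2\leq D_*\|Qb\|_D^2=o_p(\lambda^3b_n^2)$. Since $Bb$ is a function of $\mathcal X$ and $\|r\|=O_p(1)$, we get $(\epsilon+r)^\top Bb=o_p(\lambda^{3/2}b_n)$. Finally,
\[
|b^\top Bb-b^\top Ab|\leq\|\HH b\|_D(2\|b\|_D+\|\HH b\|_D)=o_p(\lambda^2b_n^2),
\]
and $b^\top Ab=\mu_n+o_p(\lambda^{3/2}b_n)$ by Lemmas \ref{l1} and \ref{l2}(iii). As $2\lambda^{3/2}b_n\leq\lambda+\lambda^2b_n^2$, (\ref{a}) follows.

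\step{Proof of (\ref{b}):} Lemma \ref{l2}(i) gives $V_n\lesssim1$. The function $\mathcal L$ is continuous with $\mathcal L(0)>0$, so it exceeds some $c>0$ on the ball of radius $c$. Partition $\mathcal C$ into $O(\ell^{-d})$ sets $\mathcal B_k$ of diameter at most $c\ell$. For $i,j$ in different blocks,
\[
EA_{ij}^2\sigma_i^2\sigma_j^2\geq c^2\sum_k\big(E\sigma_1^2\ind_{\{\bar\X_1\in\mathcal B_k\}}\big)^2\gtrsim\ell^d(E\sigma_1^2)^2 .
\]
By $(C.3)$, $E\sigma_1^2\geq1/M$, so $V_n\gtrsim1$.

Now condition on $\mathcal X$ and use Lindeberg's method: replace the $\epsilon_i$ one at a time by $\sigma_ig_i$, the $g_i$ being independent standard normal variables. At the $i$-th step the quadratic form is affine in the $i$-th variable. Its slope is independent of that variable and has fourth moment $O((\sum_jA_{ij}^2)^2)$. So, for a function $\varphi$ with three bounded derivatives, the total change in $E(\varphi(\epsilon^\top A\epsilon/\lambda)|\mathcal X)$ is at most a constant times
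\[
\lambda^{-3}\sum_i\Big(\sum_jA_{ij}^2\Big)^{3/2}\leq\lambda^{-3}D_*\|A\|_F^2=o_p(1).
\]
The Gaussian form has the law of $\sum_k\theta_k(g_k^2-1)$, where the $\theta_k$ are the eigenvalues of the traceless matrix $(\sigma_iA_{ij}\sigma_j)$. We have $\max_k|\theta_k|\lesssim D_*=o_p(\lambda)$, and $2\sum_k\theta_k^2=\lambda^2(V_n+o_p(1))$ by Lemma \ref{l2}(iii). Lyapunov's theorem gives (\ref{b}).

\step{Proof of (\ref{c}):} Put $\xi_i=Y_i^\star\epsilon_i$. These variables are bounded and $E(\xi_i|\bar\X_i)=\sigma_i^2$. By Lemma \ref{l2}, $2\lambda^{-2}\sum_{i,j}A_{ij}^2\xi_i\xi_j=V_n+o_p(1)$ and $\|\xi\|_D=O_p(\lambda)$. Moreover,
\[
u_i:=\hat Y_i\hat e_i-\xi_i=\hat Y_i(Qb+Qr-\HH\epsilon)_i+r_i\epsilon_i .
\]
Lemmas \ref{l2}--\ref{l4} give $\|u\|_D=o_p(\lambda)+O_p(\lambda b_n)$. By (\ref{cs}), replacing $\xi$ by $\xi+u$ changes $\sum_{i,j}A_{ij}^2\xi_i\xi_j$ by $O(\|u\|_D(\|\xi\|_D+\|u\|_D))$. Since $b_n\lesssim1$, this proves (\ref{c}).

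\step{Sufficiency of $(H.3)$:} On $\mathcal P_0$, Lemma \ref{l1} gives $b_n\lesssim J^{-\beta-\gamma}$. Under $(H.3)$ we thus have $\lambda b_n^2\to0$, so that $b_n\to0$ and $\mu_n=o(\lambda)$. By (\ref{a})--(\ref{c}), $S_n\to\mathcal N(0,1)$ in law.

\step{Necessity of $(H.3)$:} We use the following \emph{two-point model}. Choose $y_\pm$ with $\psi(y_\pm)=\mu_0\pm2c_0$, $c_0>0$, and a continuous $G$ with $G(\max y_\pm)\geq1/2$. Any measurable $m$ with $|m-\mu_0|\leq c_0$ is the regression function of a response with values in $\{y_-,y_+\}$. With independent censoring, $(C.1$-$3)$ hold when $M$ is large.

Put $\Delta_*(\x)=(x_1-\frac12)(x_2-\frac12)$. This function is orthogonal to $\mathcal M_{add}$, and $\|\Delta_*\|_2=1/12$. In the two-point model, the choice
\[
m(\x)=\mu_0+c_0J^{-\beta}\cos(2\pi Jx_1),\qquad f(\x)=1+J^{-\gamma}\cos(2\pi Jx_1)\Delta_*(\x)
\]
defines a law in $\mathcal P_0$. Averaging over the cells gives, uniformly on $\mathcal C$,
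\[
\bar m=\mu_0+\tfrac12c_0J^{-\beta-\gamma}\{\Delta_*+O(1/J)\}.
\]
So Lemma \ref{l5} applies with $\Delta_0=\frac12c_0J^{-\beta-\gamma}\Delta_*$. If $(H.3)$ fails, then along a subsequence $\lambda b_n^2$ tends to a limit in $(0,\infty]$, and $\mu_n\gtrsim\lambda^2b_n^2$. If the limit is infinite, (\ref{a})--(\ref{c}) give $S_n\to\infty$ in probability. If it is finite, they show that $S_n-\mu_n/(\lambda V_n^{1/2})\to\mathcal N(0,1)$, with a shift bounded away from zero. In both cases the uniform convergence fails. $\Box$

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}

Here $\lambda=n^{2\kappa}$ and $\ell^s\leq n^{-\kappa}$. Conditions $(H.1$-$3)$ hold for large $n$, so the statement on the level follows from Theorem \ref{th1}. Since $\kappa<s\wedge1$, we also have $J^{-(s\wedge1)}=o(n^{-\kappa})$.

Take a sequence of laws in $\mathcal P_1(\rho_n)$, and write $m=a+\Delta$ with $a\in\mathcal A_\beta$ and $\Delta\in\mathcal H_s$. With $\x_{-l}$ denoting $\x$ deprived of its $l$-th coordinate, define on $\mathbb R^d$
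\[
\Delta_0(\x)=\Delta(\x)-\sum_{l=1}^d\int_{[0,1]^{d-1}}\Delta(\x)\,d\x_{-l}+(d-1)\int_{\mathcal C}\Delta .
\]
This function is orthogonal to $\mathcal M_{add}$, it belongs to $2d\,\mathcal H_s$, and $\rho:=\|\Delta_0\|_2=\dist(m,\mathcal M_{add})\geq\rho_n$. We check (\ref{sig}).

The function $\x\mapsto(\Delta-\Delta_0)(\bar\x)$ lies in $\mathcal M_J$, and $\Delta$ and $\Delta_0$ vary by $O(J^{-(s\wedge1)})$ on each cell. Hence, by Lemma \ref{l1},
\[
\dist(\bar m-\Delta_0,\mathcal M_J)\lesssim J^{-\beta-\gamma}+J^{-(s\wedge1)}=o(\rho).
\]
By $(K.2)$ and Taylor's formula, $\|\Delta_\ell-\Delta_0\|_2\lesssim\ell^s+J^{-(s\wedge1)}=o(\rho)$. Next, partition $\mathcal C$ into cubes of side $1/\lceil1/\ell\rceil$. Dilate each about its center by a fixed factor, large enough for the dilated cubes to cover $\mathcal C+\ell\,{\rm supp}L$. On a dilated cube, $\Delta_0$ is within $O(\ell^s)$ of a polynomial of degree less than $s$. The $L_2$ norm of such a polynomial over the dilated cube is at most a constant times its norm over the original one. Summing over the cubes bounds the integral in (\ref{sig}) by $O(\rho^2+\ell^{2s})=O(\rho^2)$.

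Lemma \ref{l5} now gives $\mu_n\gtrsim\lambda^2b_n^2$ and $\lambda b_n^2\gtrsim n^{2\kappa}\rho_n^2\to\infty$. By (\ref{a})--(\ref{c}), $\hat e^\top A\hat e/\lambda\to\infty$ in probability while $\hat V_n=O_p(1)$. This proves Theorem \ref{th2}.

For Corollary \ref{cor}, condition on $\tilde G_n$. The pairs $(\X_i,\hat Y_i)$ are then i.i.d., $|\hat Y_i|\leq M^2$, and $E((\hat Y_1-Y_1^\star)^2|\tilde G_n)=o_p(1/\lambda)$. We still have $E(Y_1^\star|\X_1)=m(\X_1)$. So the regression function $\tilde m$ of $\hat Y_1$ satisfies $\|\tilde m-m\|_2=o_p(\lambda^{-1/2})$, and the mean residual variance of $\hat Y_1$ is at least $1/M-o_p(1)$. The proofs of (\ref{a})--(\ref{c}) apply with $\hat Y_i$, $\tilde m$ and $0$ in place of $Y_i^\star$, $m$ and $r$, Lemma \ref{l4} being then trivial. An error $o_p(\lambda^{-1/2})$ in the regression function affects neither the relation $\lambda b_n^2\to0$ under the null hypothesis nor (\ref{sig}) under the alternative. $\Box$

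\section{Proof of Theorem \ref{th3}}

In both parts we use the two-point model of Section 3. It suffices to construct priors on $\mathcal P_0$ and $\mathcal P_1(\rho_n)$ under which the laws of $(\X_i,Y_i)_{i\leq n}$ are at total variation distance $o(1)$, since the censoring is the same under both.

\step{Proof of (i):} This is Ingster's classical argument (see \citet{IS}). Let $f=1$, and $m=\mu_0$ under the null hypothesis. Let $\varphi_0$ be smooth and compactly supported in $(0,1)$, with $\int\varphi_0=0$ and $\int\varphi_0^2=1$. Put $N=\lceil n^{2/(4s+d)}\rceil$ and, under the alternative,
\[
m(\x)=\mu_0+\rho_n\sum_{{\bf k}\in\{0,\dots,N-1\}^d}\omega_{\bf k}\prod_{l=1}^d\varphi_0(Nx_l-k_l),
\]
with independent uniform signs $\omega_{\bf k}$. The function $m-\mu_0$ is orthogonal to $\mathcal M_{add}$ and has norm $\rho_n$. It lies in $\mathcal H_s$ for large $n$, because $\rho_nN^s\to0$. With $c=(2c_0)^{-2}$ and $\omega'$ an independent copy of $\omega$, the likelihood ratio of the mixture has second moment
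\[
E\Big(1+c\rho_n^2N^{-d}\sum_{\bf k}\omega_{\bf k}\omega'_{\bf k}\Big)^n\leq\exp(c^2n^2\rho_n^4N^{-d}/2)\to1 .
\]
This proves (i).

\step{Proof of (ii):} We cut the first two axes into slightly more than $n$ intervals, and view each observation as an edge joining two intervals. The sample then forms a forest of small trees. On a tree, any function of the edges is a sum of functions of their endpoints, so an interaction can be absorbed by shifting the additive components. We construct random design densities that compensate for this shift on all small trees at once. Matching many moments under a rough design is also the principle of the lower bound of \citet{AL} for variance estimation. The parity constraints below resemble those of \citet{CFI}.

Let $\Omega$ be a finite set. A \emph{pattern} is a tree with at least one edge, whose vertices are colored left or right so that each edge joins the two colors, and whose edges $e$ carry labels $\omega_e\in\Omega$. Patterns are taken up to isomorphisms preserving colors and labels, and $|T|$ is the number of edges of $T$. A \emph{weight} is a bounded positive measurable function $W$ on $\mathcal U\times\mathcal U\times\Omega$, where $\mathcal U$ is a probability space. We write
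\[
W[T]=E\prod_{e=(v,v')\in T}W(u_v,u_{v'},\omega_e),
\]
where $v$ is the left endpoint of $e$ and the $u_v$ are independent draws from $\mathcal U$. If two weights are multiplied, on the product of their spaces, then the numbers $W[T]$ are multiplied.

\begin{lemma}\label{l6}
For each $K\geq1$ there are $c_K,\varepsilon_K>0$, depending only on $K$ and $\Omega$, with the following property. Let $\varphi$ be a real function on the patterns with $|T|\leq K$, such that $|\varphi|\leq\varepsilon\leq\varepsilon_K$. Then there are weights $W^\pm$ on a common finite space such that $|\log W^\pm|\leq c_K\varepsilon^{1/K!}$ and
\[
\log(W^+[T]/W^-[T])=\varphi(T)\qquad\text{whenever }|T|\leq K .
\]
\end{lemma}
{\em Proof.} We first adjust a single pattern $S$, with $|S|=k$. Let a point $u\in\mathcal U$ be a family of signs $u(a,e)$, indexed by the vertices $a$ of $S$ and the edges $e\ni a$. It is drawn uniformly subject to $\prod_{e\ni a}u(a,e)=1$ for every $a$. The signs at different vertices are independent. Moreover, $E\prod_{e\ni a}u(a,e)^{n_e}$ equals $1$ if the integers $n_e$ all have the same parity, and $0$ otherwise.

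Fix an edge $e_0$ of $S$. Let $c_{e_0}^\pm=\pm1$, and $c_e^\pm=1$ for $e\neq e_0$. For $0\leq h\leq1/(2k)$, define
\[
W^\pm(u,u',\omega)=1+h\sum_{e=(a,a')\in S}c_e^\pm\,\ind_{\{\omega=\omega_e\}}\,u(a,e)\,u'(a',e).
\]
Let $|T|\leq k$ and expand $W^\pm[T]$. The terms are indexed by the label-preserving maps $\pi$ from a subset of the edges of $T$ to the edges of $S$. Let $n(v,e)$ be the number of edges at the vertex $v$ of $T$ that $\pi$ sends to $e$. A term has nonzero mean only if, for all $v\in T$ and $a\in S$ of the same color, the numbers $n(v,e)$, $e\ni a$, have the same parity. Summing over $v$ and using the connectedness of $S$, we see that the numbers $\#\pi^{-1}(e)$, $e\in S$, then all have the same parity.

Such a term differs between $W^+$ and $W^-$ only if $\#\pi^{-1}(e_0)$ is odd. In that case every $\#\pi^{-1}(e)$ is odd, and $|T|\leq k$ forces $\pi$ to be a bijection between the edge sets. For each vertex $a$ of $S$, the parity condition then shows that the edges $\pi^{-1}(e)$, $e\ni a$, share their endpoint of the color of $a$. This defines a map from the vertices of $S$ onto those of $T$. Both trees have $k+1$ vertices, so it is an isomorphism of patterns. Conversely, each isomorphism contributes $\pm h^k$. Therefore
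\[
W^+[T]=W^-[T]\quad\text{if }|T|\leq k,\ T\neq S,\qquad W^+[S]-W^-[S]\geq2h^k .
\]
Since $W^+[S]\leq(3/2)^k$, the quantity $\log(W^+[S]/W^-[S])$ is at least $2(2h/3)^k$. It is continuous in $h$ and vanishes at $h=0$. Exchanging $W^+$ and $W^-$ if necessary, we can thus give it any small value $x$, with $|\log W^\pm|=O(|x|^{1/k})$.

We now proceed by induction on $k$, starting from $W^\pm=1$. Suppose that the required identity holds for $|T|<k$, with $|\log W^\pm|=O(\varepsilon^{1/(k-1)!})$. Its error at each pattern with $k$ edges is then $O(\varepsilon^{1/(k-1)!})$. For each of these finitely many patterns, multiply $W^\pm$ by a pair of weights as above that cancels the error. This does not affect the ratio at any other pattern with at most $k$ edges. The new weights satisfy $|\log W^\pm|=O(\varepsilon^{1/k!})$. $\Box$

\vskip5pt\noindent{\em The priors.} Fix an integer $K>1/\eta$, and put
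\[
N=\lceil n^{1+\eta}\rceil,\qquad\varsigma=\frac{N^{-\beta}}{\log^2n},\qquad t(\x)=\frac{12\rho_n\Delta_*(\x)}{\varsigma},\qquad t_n=\sup_{\mathcal C}|t| .
\]
As $\beta<1/2$, we have $t_n\lesssim n^{-\eta/2}\log^2n$. Choose Borel functions $d_p:\mathbb R\to\{-1,1\}$ such that $x=\sum_{p\geq1}2^{-p}d_p(x)$ on $[-1,1]$. Take $\Omega=\{-1,1\}^2$ and, for $p,q\geq1$ and real $t,\zeta$,
\[
\omega_{pq}(t,\zeta)=\big(d_p(t/t_n),\ d_q((\zeta-t/2)/\log n)\big)\in\Omega .
\]
For a forest $T$, let $\Sigma_T(e,e')$ be the number of endpoints common to the edges $e$ and $e'$. This is the Gram matrix of the incidence vectors of the edges. It is invertible, as one sees by removing leaves successively. For a pattern $T$ with labels $\omega_e=(\omega_e^{(1)},\omega_e^{(2)})$, set
\[
\varphi_{pq}(T)=2^{-p-q}\,t_n\log n\sum_{e,e'}\Sigma_T^{-1}(e,e')\,\omega_e^{(1)}\omega_{e'}^{(2)} .
\]
For large $n$, Lemma \ref{l6} provides weights $W_{pq}^\pm$ for all the $\varphi_{pq}$, on spaces $\mathcal U_{pq}$, and
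\begin{equation}\label{summ}
\sum_{p,q}\sup|\log W_{pq}^\pm|\lesssim(t_n\log n)^{1/K!}\to0 .
\end{equation}

Cut each of the first two axes into $N$ equal intervals, called the left and the right vertices respectively. Give each vertex $v$ a standard normal variable $z_v$ and draws $u_v^{pq}$ from $\mathcal U_{pq}$, all independent. For $\x\in\mathcal C$ with $x_1\in v$ and $x_2\in v'$, define
\begin{gather*}
\zeta^+(\x)=z_v+z_{v'},\qquad\zeta^-(\x)=z_v+z_{v'}+t(\x),\\
w^\pm(\x)=\prod_{p,q}W_{pq}^\pm\big(u_v^{pq},u_{v'}^{pq},\omega_{pq}(t(\x),\zeta^\pm(\x))\big).
\end{gather*}
The two priors are the laws of the pairs $f^\pm=w^\pm/\int_{\mathcal C}w^\pm$ and $m^\pm=\mu_0+\varsigma\zeta^\pm$.

By (\ref{summ}), $w^\pm\to1$ uniformly, so $(F.1)$ holds for large $n$. With probability tending to one, $\max_v|z_v|\leq\log n$. On this event $m^\pm\to\mu_0$ uniformly, and for the components of $m^+$ the integral in (\ref{nik}) is at most
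\[
4\varsigma^2\log^2n\,\min\{1,Nh\}\leq4h^{2\beta}/\log^2n .
\]
Thus $m^+\in\mathcal A_\beta$. The difference $m^--m^+=12\rho_n\Delta_*$ is at distance $\rho_n$ from $\mathcal M_{add}$, and for large $n$ it is the restriction of an element of $\mathcal H_s$. After conditioning on this event, which changes the total variation distance by $o(1)$, the priors are carried by $\mathcal P_0$ and $\mathcal P_1(\rho_n)$.

The responses are generated from the values $m^\pm(\X_i)$ by the same rule under both priors. It therefore remains to show that the two unconditioned laws of $(\X_i,\zeta^\pm(\X_i))_{i\leq n}$ are at distance $o(1)$.

\vskip5pt\noindent{\em Reduction to small trees.} Draw $8n$ independent uniform points $\x_e$ in $\mathcal C$, and accept each independently with probability $w^\pm(\x_e)/2\in[1/4,1]$. With probability tending to one, at least $n$ are accepted. Given this event and the vertex variables, the first $n$ accepted points are i.i.d.\ with density $f^\pm$. So it suffices to compare the laws of the \emph{record} consisting of all the $\x_e$, the set of accepted points, and the values of $\zeta^\pm$ at the accepted points.

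View $\x_e$ as an edge between the two vertices containing its first two coordinates. The expected number of cycles, double edges included, is at most $\sum_{k\geq1}(8n/N)^{2k}\to0$. The expected number of connected sets of $K+1$ edges is at most $(8n)^{K+1}(2K/N)^K\to0$. We may thus condition on points $\x_e$ that form a forest whose trees have at most $K$ edges. Distinct trees have no vertex in common, so their records are independent. There are at most $8n$ trees, and it is enough to bound the distance for each of them by $o(1/n)$, uniformly.

\vskip5pt\noindent{\em Comparison on one tree.} Let $S$ be a set of edges of such a tree $T$, and let ${\bf t}=(t(\x_e))_{e\in S}$. The vectors $(\zeta^+(\x_e))_{e\in S}$ and $(\zeta^-(\x_e))_{e\in S}$ have the densities $p_S^+$ of $\mathcal N(0,\Sigma_S)$ and $p_S^-$ of $\mathcal N({\bf t},\Sigma_S)$. Let $R_S^\pm(\zeta)$ be the conditional mean of $\prod_{e\in S}w^\pm(\x_e)$, given that the corresponding vector equals $\zeta$. By independence and (\ref{summ}), it is the product of the numbers $W_{pq}^\pm[S']$ over $p$, $q$ and the components $S'$ of $S$, the edge $e$ being labeled $\omega_{pq}(t_e,\zeta_e)$. If $\max_e|\zeta_e-t_e/2|\leq\log n$, summing the $\varphi_{pq}$ gives
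\[
\log\frac{R_S^+(\zeta)}{R_S^-(\zeta)}={\bf t}^\top\Sigma_S^{-1}(\zeta-{\bf t}/2)=\log\frac{p_S^-(\zeta)}{p_S^+(\zeta)} .
\]
So $R_S^+p_S^+=R_S^-p_S^-$ on this set. Since $R_S^\pm\leq2^K$, we obtain, for large $n$,
\begin{equation}\label{match}
\int|R_S^+p_S^+-R_S^-p_S^-|\leq2^{K+1}K\,P\big(|\mathcal N(0,2)|>\log n-1\big)=o(1/n).
\end{equation}

Finally, let $S_0\subset T$, and let $\chi$ be a function of the values of $\zeta^\pm$ on $S_0$, with $|\chi|\leq1$. Expanding the product of the rejection probabilities $1-w^\pm(\x_e)/2$ over $e\in T\setminus S_0$, we get
\[
E\big(\chi\,\ind_{\{\text{the accepted set is }S_0\}}\big)=\sum_{S_0\subset S\subset T}(-1)^{|S\setminus S_0|}\,2^{-|S|}\int\chi\,R_S^\pm\,p_S^\pm .
\]
There are at most $4^K$ pairs $(S_0,S)$. By (\ref{match}), the two laws of the record of $T$ are therefore at distance $o(1/n)$, uniformly in $T$ and in the points $\x_e$. This proves (ii). $\Box$

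\end{document}
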